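\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Price of Myopia in Cognitive Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Cognitive Compressive Sensing (CCS) problem of Bagheri and Scaglione, a receiver with $K$ measurements per slot selects some of $N$ Markov sub-channels and collects the idle ones, unless too many are busy for recovery to succeed. We determine how far their myopic policy can be improved. We take $K\geq3$ and identical, nonnegatively correlated sub-channels that start in steady state and are busy at most half of the time. For the CCS dynamic program, the worst-case ratio of the optimal to the myopic reward over $T$ slots is $\min\{N,T\}^{1/\lceil K/2\rceil}$, up to absolute constants. An equally simple policy, which only limits the probability of erasure, is within an absolute constant factor of the optimum. For long horizons, large $K$ and vanishing occupancy, we obtain the exact asymptotic loss. The lower bounds on the loss also hold when the states follow the actual Markov chains instead of the simplified beliefs of the dynamic program.
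\end{abstract}

\section{Introduction}

A Cognitive Receiver (CR) that senses $K$ out of $N$ two-state Markov sub-channels, and is paid for each idle one it finds, faces a restless multi-armed bandit problem. If the sub-channels are identical and nonnegatively correlated, planning ahead brings nothing: the myopic policy is optimal, both for $K=1$ \cite{Zhao,Ahmad} and for general $K$ \cite{AhmadLiu}.

Bagheri and Scaglione \cite{BS} introduced the Cognitive Compressive Sensing (CCS) problem, in which the CR may spend its $K$ measurements on linear combinations of more than $K$ sub-channels. It then learns all their states if fewer than $K/2$ are busy, and suffers an erasure otherwise. They wrote down the dynamic program for this problem, showed that the myopic action can be found by sorting the beliefs, and proposed a greedy algorithm for it. The journal version \cite{BS2} gives sufficient conditions for the greedy policy to be optimal in the limit of large $K$ and $N$. These works are the closest to ours. They leave open how much the myopic policy can lose for given $N$, $K$ and horizon $T$.

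Without compression, myopic sensing is known to lose an unbounded factor on \emph{non-identical} sub-channels \cite{GMS}. On identical ones it can fail to be exactly optimal if only one of the sensed sub-channels may be used \cite{WangChen}. In pooled testing of a population whose states do not change, greedy rules have approximation guarantees \cite{Finster,Lock}. To our knowledge, no earlier result gives an unbounded loss in CCS with identical sub-channels, or a tight bound on that loss.

{\bf Contributions}: Let $K\geq3$ and $r=\lceil K/2\rceil$. We study the idle channels collector of \cite{BS} with stationary initial beliefs, $p_{00}\geq p_{10}$ and $0<p_{01}\leq p_{10}$. In this regime the myopic policy is optimal without compression, and both numerical cases of \cite{BS} belong to it. For the dynamic program of \cite{BS} we prove the following.
\begin{itemize}
\item Up to absolute constants, the optimal long-run throughput is $\min\{N,K/p_{01}\}$ and the myopic one is $\min\{N,Kp_{10}^{1/r}/p_{01}\}$. Sensing as many sub-channels as possible with erasure probability at most $1/r$ earns a constant fraction of the optimum for every horizon (Theorem \ref{th.order}).
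\item The worst-case ratio of the optimal to the myopic reward is $\min\{N,T\}^{1/r}$, up to absolute constants (Theorem \ref{th.ratio}). For $K=3$ and $T\geq N$ the loss is of order $\sqrt N$.
\item As $K\to\infty$, with an occupancy that tends to zero subexponentially in $K$, the worst-case long-run efficiency of the myopic policy is asymptotic to the root $x\leq1$ of $xe^{1-x}=N^{-1/r}$. It tends to one if and only if $K/\ln N\to\infty$ (Corollary \ref{cor.log}).
\end{itemize}
The dynamic program treats an erasure as uninformative. The loss is not caused by this simplification, since our lower bounds on it hold for actual Markov sub-channels too (Theorem \ref{th.actual}). The matching upper bounds on the loss are proved for the dynamic program only.

Section \ref{sec.model} sets up the model and Section \ref{sec.slot} examines the reward and the erasure probability in one slot. Section \ref{sec.main} contains the main results, Section \ref{sec.actual} treats actual Markov sub-channels, and Section \ref{sec.num} evaluates the bounds on examples.

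{\it Notation}: We write $x^+=\max\{x,0\}$ and $\one\{\cdot\}$ for an indicator. A constant is \emph{absolute} if it depends on no parameter of the problem. The function $\xi:(0,1]\to(0,1]$ is the inverse of $x\mapsto xe^{1-x}$ on $(0,1]$. It is continuous and increasing, $\xi(1)=1$, and
\begin{equation}\label{eq.xi}
z/e\leq\xi(z)\leq z,\qquad \xi(yz)\geq\xi(y)\xi(z).
\end{equation}
The last inequality follows from $1-xx'\leq(1-x)+(1-x')$ for $x,x'\leq1$.

\section{Problem Formulation}\label{sec.model}

\subsection{Sensing and Belief Model}
Fix integers $N\geq K\geq3$ and $T\geq1$, and put $r=\lceil K/2\rceil$ and $\Gamma=r-1$. The state $s_i[t]$ of sub-channel $i$ is $0$ (idle) or $1$ (busy). In slot $t$ the CR selects a set $\A_t$ of at least $K$ sub-channels. The slot is \emph{erased} if $|\A_t|>K$ and more than $\Gamma$ members of $\A_t$ are busy. An erased slot earns nothing. Any other slot is \emph{successful}: the states in $\A_t$ are revealed and each idle one earns a unit reward. The sensing matrix enters only through this rule.

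\begin{assumption}\label{as.chain}
The transition probabilities $a=p_{01}$ and $b=p_{10}$ are common to all sub-channels and satisfy $0<a\leq b$ and $a+b\leq1$. The initial beliefs are stationary.
\end{assumption}

Define the occupancy, the correlation and the effective horizon by
\[
q=\frac{a}{a+b},\qquad\lambda=1-a-b,\qquad H=\min\{T,1/b\}.
\]
Then $a\leq q\leq1/2$ and $qb\leq a\leq2qb$. Let $u_i[t]$ be the belief that sub-channel $i$ is busy, which is $1-\omega_i[t]$ in the notation of \cite{BS}. We have $u_i[1]=q$, and the update of \cite{BS} reads
\begin{equation}\label{eq.update}
u_i[t+1]=a+\lambda v_i[t],\qquad
v_i[t]=\begin{cases}s_i[t],&\text{if $s_i[t]$ is revealed},\\ u_i[t],&\text{otherwise}.\end{cases}
\end{equation}
In particular $a\leq u_i[t]<1$.

\begin{assumption}\label{as.belief}
Given the past and the action $\A_t$, the states $s_i[t]$ are independent and $\Pr(s_i[t]=1)=u_i[t]$.
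\end{assumption}

This is the law under which the value recursion of \cite{BS} takes expectations. It is in force everywhere except in Section \ref{sec.actual}. The \emph{throughput} $J_T$ of a policy is its expected total reward divided by $T$, and $J_T^*$ is the optimal throughput. Without the subscript $T$, such a symbol denotes an arbitrary limit point as $T\to\infty$.

\subsection{Sensing Policies}
In each slot we relabel the sub-channels so that $u_1\leq\dots\leq u_N$, breaking ties arbitrarily, and write
\[
S_M=s_1+\dots+s_M,\qquad\mu_M=u_1+\dots+u_M.
\]
A policy is \emph{ordered} if it always senses a prefix $\{1,\dots,M\}$. Let $\R(M)$ be the expected immediate reward of this prefix.

We call an ordered policy \emph{myopic} if its $M$ is always a local maximizer of $\R$ on $\{K,\dots,N\}$. This includes the myopic policy of \cite[Corollary 1]{BS} and the greedy policy of \cite[Algorithm 1]{BS}. The symbol $\hat J_T$ denotes the throughput of any such policy.

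The \emph{risk-limited} policy senses the longest prefix whose erasure probability is at most $1/r$. It is well defined because the prefix of length $K$ is never erased. Its throughput is denoted by $J^\circ_T$.

\section{Reward and Erasure in One Slot}\label{sec.slot}
Probabilities that involve $S_M$ are computed from the current beliefs. We use two standard facts about sums of independent Bernoulli variables.

First, let $w_i=u_i/(1-u_i)$. Then $\Pr(S_M=k)$ is proportional to the $k$-th elementary symmetric polynomial of $w_1,\dots,w_M$. Building each $k$-set in $k$ ways from a $(k-1)$-set gives
\begin{equation}\label{eq.ratio}
(M-k+1)w_1\leq\frac{k\Pr(S_M=k)}{\Pr(S_M=k-1)}\leq(M-k+1)w_M,\qquad1\leq k\leq M.
\end{equation}
By Newton's inequalities \cite{HLP}, the middle term is non-increasing in $k$.

Second, if $\mu_M=x\Gamma$ with $x\leq1$, the Chernoff bound gives $\Pr(S_M\geq\Gamma)\leq(xe^{1-x})^\Gamma$. Hence, for $0<y\leq1$,
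\begin{equation}\label{eq.chernoff}
\Pr(S_M\geq\Gamma)\geq y^\Gamma\quad\Longrightarrow\quad\mu_M\geq\Gamma\xi(y).
\end{equation}

\subsection{Bounds on the Reward}

\begin{lemma}\label{lem.opt}
$J_T^*\leq\min\{N,\,r/a,\,rT/q\}\leq\min\{N,\,rH/q\}$.
\end{lemma}
\begin{proof}
Let $u\in\{a,q\}$. We claim that a slot reveals, in expectation, at most $r/u$ sub-channels whose belief is at least $u$. For an action of size $K$ this holds because $K\leq2r\leq r/u$. For a larger action $\A$, let $S$ be its number of busy members. The expectation in question is
\[
\sum_{i\in\A:\,u_i\geq u}\Pr(S\leq\Gamma)\leq\frac1u\sum_{i\in\A}u_i\Pr(S-s_i\leq\Gamma)=\frac1u\E\big[S\,\one\{S\leq r\}\big]\leq\frac ru.
\]
Taking $u=a$ gives $J_T^*\leq r/a$. A sub-channel that has never been revealed has belief $q$. So the expected number of distinct sub-channels revealed in $T$ slots is at most $rT/q$, and this bounds the expected reward of each slot. The second inequality of the lemma follows from $a\geq qb$.
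\end{proof}

\begin{lemma}\label{lem.marginal}
Suppose that a myopic policy selects $M$. Then
\begin{align}
u_M(M-r)\Pr(S_{M-1}=\Gamma)&\leq(1-u_M)\Pr(S_{M-1}\leq\Gamma)&&\text{if }M>K,\label{eq.down}\\
u_{M+1}(M-\Gamma)\Pr(S_M=\Gamma)&\geq(1-u_{M+1})\Pr(S_M\leq\Gamma)&&\text{if }K<M<N,\label{eq.up}\\
K\Pr(S_K\geq\Gamma)&\geq1-u_{K+1}&&\text{if }K=M<N.\label{eq.upK}
\end{align}
\end{lemma}
\begin{proof}
Put $\tilde\R(m)=\E[(m-S_m)\one\{S_m\leq\Gamma\}]$. Then $\R(m)=\tilde\R(m)$ for $m>K$, and $\R(K)\geq\tilde\R(K)$. Conditioning on $s_{m+1}$ gives a form of the marginal reward of \cite{BS}:
\[
\tilde\R(m+1)-\tilde\R(m)=(1-u_{m+1})\Pr(S_m\leq\Gamma)-u_{m+1}(m-\Gamma)\Pr(S_m=\Gamma).
\]
Local maximality now yields \eqref{eq.down} and \eqref{eq.up}. If $M=K<N$, then
\[
0\geq\R(K+1)-\R(K)=1-u_{K+1}-\E\big[(K+1-S_{K+1})\one\{S_{K+1}\geq r\}\big].
\]
Since $S_{K+1}\geq r$ implies $S_K\geq\Gamma$, this gives \eqref{eq.upK}.
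\end{proof}

\subsection{Erasure Probability and Load}
The next two lemmas show that both policies succeed with constant probability, and that they do not stop before the load $\mu_M$ reaches a definite level.

\begin{lemma}\label{lem.success}
Under a myopic policy or the risk-limited policy, every slot is successful with conditional probability at least
\[
P_r=(1+14/\sqrt r)^{-1}\geq1/11.
\]
\end{lemma}
\begin{proof}
For the risk-limited policy, note that $1-1/r\geq P_r$. For a myopic policy we may assume $M>K$, so that $M-r\geq r$. Write $f_k=\Pr(S_M=k)$, $P=\Pr(S_M\leq\Gamma)$ and $P'=\Pr(S_{M-1}\leq\Gamma)$. Clearly $P\geq(1-u_M)P'$. By \eqref{eq.ratio} and \eqref{eq.down},
\[
r\Pr(S_{M-1}=r)\leq(M-r)w_M\Pr(S_{M-1}=\Gamma)\leq P'.
\]
Using \eqref{eq.down} once more,
\[
f_r=(1-u_M)\Pr(S_{M-1}=r)+u_M\Pr(S_{M-1}=\Gamma)\leq\frac{2(1-u_M)P'}{r}\leq\frac{2P}{r}.
\]
Let $\ell=rf_r/f_{r-1}$. By Newton's inequalities, $f_{k-1}\leq(r/\ell)f_k$ for $1\leq k\leq r$. If $\ell>r$, summing a geometric series gives $P\leq rf_r/(\ell-r)\leq2P/(\ell-r)$. Thus $\ell\leq r+2$ in all cases.

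By Newton's inequalities again, $f_{r+i}\leq\frac{r+2}{r+i}f_{r+i-1}$ for $i\geq1$. Hence $f_{r+i}\leq\frac43f_r$ for all $i\geq0$. With $m=\lceil\sqrt r\rceil$, the factor $\frac{r+2}{r+i}$ is at most $\frac{r+2}{r+2+m}$ for $i\geq m+2$. Therefore
\[
1-P=\sum_{i\geq0}f_{r+i}\leq\frac43f_r\Big(m+2+\frac{r+2}{m}\Big)\leq7\sqrt r\,f_r\leq\frac{14P}{\sqrt r},
\]
which is the claim.
\end{proof}

To treat the two policies together, we set
\begin{equation}\label{eq.z}
z=H^{-1/r}\ \text{ for a myopic policy},\qquad z=1\ \text{ for the risk-limited policy}.
\end{equation}

\begin{lemma}\label{lem.load}
Let $D\geq1$, $\bar u=Dq\leq3/4$ and $1\leq n\leq\min\{N,rzH/q\}$. If either policy selects $M<n$ in a slot with $u_n\leq\bar u$, then
\begin{equation}\label{eq.theta}
\mu_M\geq\theta:=\Gamma\,\xi\big((44Dr)^{-1/\Gamma}\big)\,\xi(z).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq.chernoff} and \eqref{eq.xi} it suffices to show that $\Pr(S_M\geq\Gamma)\geq z^\Gamma/(44Dr)$. For the risk-limited policy, $\Pr(S_M\geq\Gamma)\geq\Pr(S_{M+1}\geq r)>1/r$.

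For a myopic policy we use $u_{M+1}\leq\bar u\leq3/4$. If $M=K$, then \eqref{eq.upK} gives $\Pr(S_M\geq\Gamma)\geq1/(8r)$. If $M>K$, then \eqref{eq.up} and Lemma \ref{lem.success} give $\Pr(S_M=\Gamma)\geq1/(44\bar un)$, and $\bar un\leq DrzH=Drz^{-\Gamma}$.
\end{proof}

\section{Study of the Myopic Loss}\label{sec.main}

\subsection{A ceiling on the myopic action}
A sub-channel found idle stays idle for about $1/a$ slots. The myopic CR credits it with a single unit, and weighs that unit against the risk of erasing the whole slot. As a result it stops taking on new sub-channels too early. To quantify this, let $L^*$ be the positive root of
\[
h(L)=b,\qquad\text{where}\quad h(L)=\frac{L^r/\Gamma!}{\sum_{k=0}^{\Gamma}L^k/k!}.
\]
The root is unique, since $h$ increases strictly from $0$ to $\infty$.

\begin{lemma}\label{lem.cap}
Along every sequence of observations, a myopic policy senses at most $\bar M=\max\{K,\,r+L^*/a\}$ sub-channels in each slot. Moreover,
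\begin{equation}\label{eq.cap}
\bar M\leq\frac{2rb^{1/r}}{a},\qquad\text{and}\qquad\bar M\leq(1+11q)\frac{r\,\xi(b^{1/r})}{a}\quad\text{if }r\geq8.
\end{equation}
\end{lemma}
\begin{proof}
Let $M_t$ be the size of the action, and let $m_t$ be the number of beliefs strictly below $q$ in slot $t$. Then $m_1=0$. A belief that is at least $q$ remains so if its sub-channel is not sensed. Hence $m_{t+1}\leq\max\{m_t,M_t\}$. By induction, it suffices to prove that $M=M_t\leq r+L^*/a$ whenever $M>\max\{m_t,K\}$.

In that case $u_M\geq q$, so $(1-u_M)/u_M\leq b/a$. With $L=a(M-r)$, inequality \eqref{eq.down} gives
\[
L\Pr(S_{M-1}=\Gamma)\leq b\Pr(S_{M-1}\leq\Gamma).
\]
Since $w_1\geq a$, \eqref{eq.ratio} gives $k\Pr(S_{M-1}=k)\geq L\Pr(S_{M-1}=k-1)$ for $1\leq k\leq\Gamma$. It follows that
\[
\Pr(S_{M-1}\leq\Gamma)\leq\Pr(S_{M-1}=\Gamma)\sum_{k=0}^\Gamma\frac{L^k/k!}{L^\Gamma/\Gamma!}.
\]
The two displays imply $h(L)\leq b$, that is, $L\leq L^*$.

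We turn to \eqref{eq.cap}. The terms $r^k/k!$ increase for $k\leq\Gamma$, so $h(r)\geq1$. As $h(L)/L^r$ is decreasing, $h(L)\geq(L/r)^r$ for $L\leq r$. Hence $L^*\leq rb^{1/r}$. The first bound follows because $K\leq2r$ and $b^{1/r}\geq a$.

For $r\geq8$, the inequality $r!\leq e\,r^{r+1/2}e^{-r}$ gives
\[
h(xr)\geq\frac{(xr)^re^{-xr}}{\Gamma!}\geq\frac{\sqrt r}{e}(xe^{1-x})^r\geq(xe^{1-x})^r.
\]
Hence $\bar M\leq2r+r\xi(b^{1/r})/a$. The second bound follows from $a/\xi(b^{1/r})\leq ea/b\leq2eq$.
\end{proof}

\subsection{Throughput of ordered policies}
For the lower bounds we follow the total belief of the best $n$ sub-channels. It grows by at most $an$ per slot, while a short action with a large load removes much more than that. Short actions therefore cannot be too frequent. Put $\bar a=a+q/T$, and note that
\begin{equation}\label{eq.abar}
q/H\leq\bar a\leq3q/H.
\end{equation}

\begin{lemma}\label{lem.drift}
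Let $1\leq n\leq N$, $0<\bar u<1$ and $\theta>an$. Suppose that an ordered policy has conditional success probability at least $P_0$ in every slot, and that $\mu_M\geq\theta$ whenever $M<n$ and $u_n\leq\bar u$. Put $\sigma=P_0(1-\bar u)$. If $\Pr(u_n\leq\bar u)\geq g$ in every slot, then
\begin{equation}\label{eq.drift}
J_T\geq n\,\frac{\sigma g\theta-\bar an}{\theta-an}.
\end{equation}
One may always take
\begin{equation}\label{eq.g}
g=1-\frac{qN}{\bar u(N-n+1)}.
\end{equation}
\end{lemma}
\begin{proof}
Condition on the past, and let $P$ be the success probability of slot $t$. Success is no more likely given $s_i=1$ than given $s_i=0$, so
\begin{equation}\label{eq.corr}
\Pr(s_i=1,\ \text{success})\leq u_iP.
\end{equation}
Thus the conditional mean of $v_i$ is at most $u_i$. By \eqref{eq.update} and induction, $\E\sum_iu_i[t]\leq qN$ for all $t$. Since $(N-n+1)u_n\leq\sum_iu_i$, Markov's inequality justifies \eqref{eq.g}.

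Let $G_t$ be the event that $u_n\leq\bar u$ in slot $t$, and let $\Phi_t=\sum_{i\leq n}\min\{u_i,\bar u\}$. Sorting the new beliefs can only lower this sum. In the labels of slot $t$, therefore,
\[
\Phi_{t+1}\leq an+\sum_{i\leq n}\min\{v_i,\bar u\}.
\]
For $i>M$ we have $v_i=u_i$. For $i\leq\min\{M,n\}$, by \eqref{eq.corr}, the conditional mean of $\min\{u_i,\bar u\}-\min\{v_i,\bar u\}$ is at least $P(\min\{u_i,\bar u\}-\bar uu_i)$. This is always nonnegative, and on $G_t$ it is at least $\sigma u_i$. We sum over $t$ and use $\Phi_1\leq qn$ and $\Phi_{T+1}\geq0$ to obtain
\[
\frac\sigma T\sum_{t=1}^T\E\big[\mu_{\min\{M_t,n\}}\one\{G_t\}\big]\leq\bar an.
\]
Let $\varphi=\frac1T\sum_t\Pr(G_t,\,M_t\geq n)$. On $G_t$, the load in the last display is at least $an$ if $M_t\geq n$, and at least $\theta$ otherwise. Hence $\sigma[\varphi an+(g-\varphi)\theta]\leq\bar an$, or
\[
\sigma\varphi\geq\frac{\sigma g\theta-\bar an}{\theta-an}.
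\]
On $G_t\cap\{M_t\geq n\}$, \eqref{eq.corr} shows that the conditional expected reward is at least $\sum_{i\leq n}P(1-u_i)\geq\sigma n$. So $J_T\geq\sigma\varphi n$.
\end{proof}

\begin{theorem}\label{th.order}
There is an absolute constant $c>0$ such that, under Assumptions \ref{as.chain} and \ref{as.belief}, for all $N\geq K\geq3$ and $T\geq1$,
\begin{align}
c\min\{N,rH/q\}&\leq J_T^\circ\leq J_T^*\leq\min\{N,rH/q\},\label{eq.optorder}\\
c\min\{N,rH^{1-1/r}/q\}&\leq\hat J_T\leq\min\{N,2rb^{1/r}/a\}.\label{eq.myoorder}
\end{align}
In particular, for $T\geq1/b$ and up to absolute constant factors, $J_T^*$ equals $\min\{N,K/a\}$ and $\hat J_T$ equals $\min\{N,Kb^{1/r}/a\}$.
\end{theorem}
\begin{proof}
The upper bounds are Lemmas \ref{lem.opt} and \ref{lem.cap}. Both lower bounds read $J_T\geq c\min\{N,rzH/q\}$, with $z$ as in \eqref{eq.z}.

Take $D=3/2$, $\bar u=Dq$, $P_0=P_r$, and $\theta$ from \eqref{eq.theta}. Then $\sigma\geq1/44$. Since $r\leq2^\Gamma$, we have $(66r)^{-1/\Gamma}\geq1/132$, and \eqref{eq.xi} gives $rz/2000\leq\theta\leq rz$. Put
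\[
y=\min\Big\{\frac N9,\frac{\theta}{352\,\bar a}\Big\}.
\]
By \eqref{eq.abar}, $y$ is at most $\min\{N,rzH/q\}$ and at least an absolute constant times this quantity. For $n\leq N/9+1$, \eqref{eq.g} gives $g\geq1/4$, so $\sigma g\geq1/176$.

If $y\geq1$, apply Lemmas \ref{lem.success}, \ref{lem.load} and \ref{lem.drift} with $n=\lfloor y\rfloor$. They give $J_T\geq n/352\geq y/704$. If $y<1$, take $n=1$. The load hypothesis of Lemma \ref{lem.drift} is then vacuous, and letting $\theta\to\infty$ in \eqref{eq.drift} gives $J_T\geq1/176>y/176$.

The last statement of the theorem follows from $qb\leq a\leq2qb$.
\end{proof}

\subsection{The worst-case ratio}

\begin{theorem}\label{th.ratio}
There are absolute constants $c_1,c_2>0$ such that, under Assumption \ref{as.belief}, for all $N\geq K\geq3$ and $T\geq1$,
\[
c_1\min\{N,T\}^{1/\lceil K/2\rceil}\ \leq\ \sup_{a,b}\frac{J_T^*}{\hat J_T}\ \leq\ c_2\min\{N,T\}^{1/\lceil K/2\rceil}.
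\]
The supremum is over the chains that satisfy Assumption \ref{as.chain}.
\end{theorem}
\begin{proof}
Let $m=\min\{N,T\}$. By Theorem \ref{th.order} and $r/q\geq1$,
\[
J_T^*/\hat J_T\leq c^{-1}\max\big\{1,\ \min\{NH^{-1+1/r},\,H^{1/r}\}\big\}.
\]
The inner minimum is at most $H^{1/r}$ if $H\leq N$, and at most $N^{1/r}$ otherwise. Since $H\leq T$, it is at most $m^{1/r}$ in both cases.

For the lower bound we may assume $m\geq r$, since otherwise $m^{1/r}<2$ and the ratio is at least one. Consider the chain
\begin{equation}\label{eq.example}
a=b=\frac{r}{2m}.
\end{equation}
Here $q=1/2$ and $H=2m/r$, so \eqref{eq.optorder} gives $J_T^*\geq cm$. On the other hand, Lemma \ref{lem.cap} gives $\hat J_T\leq4m\,(r/(2m))^{1/r}\leq5m^{1-1/r}$.
\end{proof}

The value $q=1/2$ in \eqref{eq.example} only serves to make the best use of a given $N$. By Theorem \ref{th.order}, the loss is of order $b^{-1/r}$ at every occupancy $q\leq1/2$, as soon as $N\geq K/a$ and $T\geq1/b$. It is thus the $r$-th root of the mean length of a busy period.

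\subsection{The exact loss for many measurements and sparse spectra}

\begin{theorem}\label{th.sharp}
For every $\varepsilon>0$ there are $K_0$ and $q_0>0$ with the following property. Under Assumptions \ref{as.chain} and \ref{as.belief}, if $N\geq K\geq K_0$ and $q\leq q_0$, then each of
\[
\frac{J^*}{\min\{N,r/a\}},\qquad\frac{J^\circ}{\min\{N,r/a\}},\qquad\frac{\hat J}{\min\{N,r\xi(b^{1/r})/a\}}
\]
lies in $[1-\varepsilon,1+\varepsilon]$.
\end{theorem}
\begin{proof}
The upper bounds are Lemmas \ref{lem.opt} and \ref{lem.cap}. For the lower bounds let $T\geq1/b$, so that $z=b^{1/r}$ or $z=1$ in \eqref{eq.z}. Put $X=\min\{N,r\xi(z)/a\}$. By \eqref{eq.xi}, $r/e\leq X\leq\min\{N,rzH/q\}$. Fix $0<\delta<1/10$, assume $q\leq\delta^5$, and take
\[
n=\lfloor(1-\delta)X\rfloor,\qquad D=\delta^{-3},\qquad\bar u=Dq\leq\delta^2.
\]
Then \eqref{eq.g} gives $g\geq1-\delta^2$. Since $(44Dr)^{-1/\Gamma}\to1$ as $r\to\infty$, for all $r$ beyond a bound that depends only on $\delta$ we have
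\[
n\geq(1-2\delta)X,\qquad P_r\geq1-\delta^2,\qquad\theta\geq(1-\delta/2)\,r\xi(z),
\]
with $\theta$ from \eqref{eq.theta}. Consequently $\sigma g\geq1-3\delta^2$ and $an\leq(1-\delta)r\xi(z)\leq(1-\delta/2)\theta$. As $T\to\infty$ we have $\bar a\to a$, so \eqref{eq.drift} gives
\[
J\geq n\Big(1-\frac{(1-\sigma g)\theta}{\theta-an}\Big)\geq(1-6\delta)n\geq(1-8\delta)X
\]
for either policy. It remains to choose $\delta\leq\varepsilon/8$ and to recall that $J_T^*\geq J_T^\circ$.
\end{proof}

\begin{corollary}\label{cor.log}
Let $K\to\infty$, and let the occupancy $q=q_K$ satisfy $q_K\to0$ and $q_K^{1/K}\to1$. Under Assumption \ref{as.belief}, uniformly in $N\geq K$,
\[
\sup\frac{J^*}{\hat J}=\frac{1+o(1)}{\xi(N^{-1/r})},
\]
where the supremum is over the chains of occupancy $q_K$ that satisfy Assumption \ref{as.chain}. It tends to one if and only if $K/\ln N\to\infty$.
\end{corollary}
\begin{proof}
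By Theorem \ref{th.sharp}, $J^*/\hat J=(1+o(1))\rho$ uniformly, where
\[
\rho=\frac{\min\{N,r/a\}}{\min\{N,r\xi(b^{1/r})/a\}}.
\]
If $b\geq1/N$, then $\rho\leq1/\xi(b^{1/r})\leq1/\xi(N^{-1/r})$. If $b<1/N$ and $r\geq3$, then \eqref{eq.xi} and $a\leq b$ give
\[
\rho\leq\max\{1,\,eNb^{1-1/r}/r\}\leq N^{1/r}\leq1/\xi(N^{-1/r}).
\]

For the reverse bound let $y=(q/r)^{1/r}$, which tends to one. We show that some chain has $\rho\geq\xi(y)/\xi(N^{-1/r})$. If $N<r/q$, the right side is at most one and every chain will do. Otherwise choose $a=r/N$, so that $a+b=r/(qN)\leq1$. Then $\rho=1/\xi(b^{1/r})$ and $N^{-1/r}\geq yb^{1/r}$, and the claim follows from \eqref{eq.xi}.

Finally, $\xi(N^{-1/r})\to1$ exactly when $(\ln N)/r\to0$.
\end{proof}

\section{The Loss on Actual Markov Sub-Channels}\label{sec.actual}
We now drop Assumption \ref{as.belief} and let the $s_i[\cdot]$ be independent stationary Markov chains. The myopic CR still chooses its actions from the beliefs \eqref{eq.update} as in Section \ref{sec.model}. Lemma \ref{lem.cap} continues to hold, since it concerns every sequence of observations. The optimum $J_T^*$ is now taken over randomized policies that may use all past observations.

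The busy sub-channels that cause an erasure now tend to cause another one, so a good policy has to locate them. For this we adapt two ideas from random access: tree splitting \cite{Cap,TM}, and control of the access probability by a backlog estimate \cite{HvL,Rivest}.

\begin{theorem}\label{th.actual}
Let $N\geq K\geq3$, and let the sub-channels be independent stationary Markov chains that satisfy Assumption \ref{as.chain}.
\begin{enumerate}
\item[(a)] $J_T^*\geq c'\min\{N,rH/q\}$ for all $T$, with an absolute constant $c'>0$.
\item[(b)] For every $\varepsilon>0$ there are $K_0$ and $q_0>0$ such that $J^*\geq(1-\varepsilon)\min\{N,r/a\}$ whenever $K\geq K_0$ and $q\leq q_0$.
\end{enumerate}
Consequently, the lower bounds on the ratio in Theorem \ref{th.ratio} and Corollary \ref{cor.log} hold in this model too, the former with a different absolute constant.
\end{theorem}
\begin{proof}
Both policies use $n$ fixed sub-channels and work in frames of $F$ slots. At the start of a frame all $n$ are \emph{live}. Some of those found busy are \emph{retired}, which means that they are not live for the rest of the frame. A set with fewer than $K$ members, possibly empty, is sensed by padding it to size $K$ and ignoring the extra outcomes. Let $I$ be the number of the $n$ sub-channels that are idle throughout the frame. A successful slot that senses all live sub-channels earns at least $I$.

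\smallskip
\emph{(a)} Take $F=\min\{T,\lfloor1/(a+b)\rfloor\}$, so that $F\geq H/4$ and $aF\leq q$. Take $n=\min\{N,\lfloor rF/(336q)\rfloor\}$. If $n=0$, sensing $K$ fixed sub-channels earns at least $K/2$ per slot in expectation, which suffices. Assume $n\geq1$.

The frame is divided into rounds. A round starts with one pending block, made of all live sub-channels, and ends when no block is pending. In each slot the CR senses one pending block. After a success, the block ceases to be pending and its busy members are retired. After an erasure, it is split into two pending blocks by tossing a fair coin for each member.

Let $X_B$ be the number of busy members of block $B$. Let $X_0$ be the number of busy live sub-channels that belong to no pending block. Define
\[
\Psi=X_0+\sum_{B\text{ pending}}(X_B-r/2)^+.
\]
Initially $\E\Psi\leq qn$. State transitions raise $\Psi$ by at most $an$ per slot in expectation. Neither a success nor the start of a round raises it. At an erasure $X_B\geq r$, and the split lowers $\Psi$ by
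\[
\min\{Y,r/2\}+\min\{X_B-Y,r/2\}-r/2,\qquad Y\sim\mathrm{Bin}(X_B,1/2).
\]
The mean of this quantity is smallest when $X_B=r$, where it equals $r/2-\E|Y-r/2|\geq(r-\sqrt r)/2\geq r/7$. Since $\Psi\geq0$, the number $Z$ of erasures in the frame satisfies
\[
\E Z\leq7(qn+anF)/r\leq14qn/r\leq F/24.
\]
A round with $k\geq1$ erasures takes at most $2k+1\leq3k$ slots. So all but at most $3Z$ slots sense all live sub-channels successfully, and the frame earns at least $IF-3nZ$. Also $\E I\geq n(1-q)(1-aF)\geq n/4$. The expected reward of a frame is therefore at least $nF/8$. Complete frames cover at least half of the horizon, so $J_T^*\geq n/16$. This proves (a).

\smallskip
\emph{(b)} Fix $0<\delta<1/10$, let $q\leq\delta^4$, and let $r$ be large in terms of $\delta$. Take $F=\lceil\delta^{-2}/(a+b)\rceil$ and $n=\min\{N,\lfloor(1-5\delta)r/a\rfloor\}$. Then $q/\delta^2\leq aF\leq2\delta^2$, and
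\begin{equation}\label{eq.lost}
\E[n-I]\leq(q+aF)n\leq\min\{(1+\delta^2)anF,\ 3\delta^2n\}.
\end{equation}
In slot $t$ of the frame, let $n_t$ sub-channels be live, of which $X_t$ are busy. The CR keeps a real-valued estimate $Y_t$ of $X_t$, with $Y_1=qn$. It senses a random sample, which contains each live sub-channel independently with probability
\[
\beta_t=\frac{(1-2\delta)r}{\max\{Y_t,(1-2\delta)r\}}.
\]
Let $S$ be the number of busy members of the sample. The slot is of one of four types, which the CR can tell apart:
\begin{itemize}
\item \emph{heavy}, if $S\geq r$;
\item \emph{light}, if $\beta_t<1$ and $S\leq(1-4\delta)r$;
\item \emph{partial}, if $\beta_t<1$ and $(1-4\delta)r<S<r$;
\item \emph{full}, if $\beta_t=1$ and $S<r$.
\end{itemize}
Unless the slot is heavy, it is successful and the busy members of the sample are retired. Let $\Delta_t$ be the number retired, with $\Delta_t=0$ in a heavy slot. Put $d_t=\delta r$ in a heavy slot, $d_t=-\delta r$ in a light slot, and $d_t=0$ otherwise. The estimate is updated by
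\[
Y_{t+1}=\lambda(Y_t+d_t-\Delta_t)+an_{t+1}.
\]

We first show that heavy and light slots are rare. The true count obeys
\begin{equation}\label{eq.X}
X_{t+1}=\lambda(X_t-\Delta_t)+an_{t+1}+\nu_{t+1},
\end{equation}
where $\nu_{t+1}$ has conditional mean zero and conditional variance at most $an+bX_t$. Since $\E X_t\leq qn$, we have $\E\nu_{t+1}^2\leq2an\leq2r$. Put $\nu_1=X_1-qn$, so that $\E\nu_1^2\leq qn\leq rF$. Then
\begin{equation}\label{eq.noise}
\sum_{t=1}^{F+1}\E|\nu_t|\leq3F\sqrt r.
\end{equation}
The error $\eta_t=X_t-Y_t$ satisfies $\eta_1=\nu_1$ and $|\eta_{t+1}|\leq|\eta_t-d_t|+|\nu_{t+1}|$. Call a correction $d_t\neq0$ \emph{wrong} if $\eta_t/d_t<1$. A wrong correction has $|\eta_t-d_t|\leq|\eta_t|+\delta r$. Any other nonzero correction has $|\eta_t-d_t|=|\eta_t|-\delta r$.

Given $X_t$ and $Y_t$, the count $S$ is binomial with mean $\beta_tX_t$. If $\eta_t<\delta r$, this mean is at most $(1-\delta)r$. If $\beta_t<1$ and $\eta_t>-\delta r$, it is at least $(1-3\delta)r$. By Chebyshev's inequality, a wrong heavy slot has probability at most $1/(\delta^2r)$, and a wrong light slot has probability at most $2/(\delta^2r)$. Let $F_0$ be the expected number of heavy or light slots. Summing the recursion for $|\eta_t|$ and using \eqref{eq.noise}, we get
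\[
0\leq\E|\eta_{F+1}|\leq3F\sqrt r-\delta r\Big(F_0-\frac{6F}{\delta^2r}\Big).
\]
Hence $F_0\leq\delta^2F$ for large $r$.

Next let $F_{\rm p}$ and $F_{\rm f}$ be the expected numbers of partial and full slots. A partial slot has $\Delta_t>(1-4\delta)r$. A full slot has $\Delta_t=X_t\geq an-a(n-I)-|\nu_t|$, by \eqref{eq.X} and $n_t\geq I$ if $t\geq2$, and by $q\geq a$ if $t=1$. Also $\sum_t\Delta_t\leq n-I$. With \eqref{eq.lost} and \eqref{eq.noise}, these facts give, for large $r$,
\[
(1-4\delta)rF_{\rm p}+anF_{\rm f}\leq anF+4\delta^2rF+3F\sqrt r\leq anF+5\delta^2rF.
\]
Now $F_{\rm f}\geq(1-\delta^2)F-F_{\rm p}$ and $an\leq(1-5\delta)r$. Substituting, we find $F_{\rm p}\leq6\delta F$, and hence $F_{\rm f}\geq(1-7\delta)F$. The expected reward of the frame is at least
\[
nF_{\rm f}-F\,\E[n-I]\geq(1-8\delta)nF.
\]
Since $n\geq(1-6\delta)\min\{N,r/a\}$ for large $r$, choosing $\delta\leq\varepsilon/14$ proves (b).

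\smallskip
The lower bounds in Theorem \ref{th.ratio} and Corollary \ref{cor.log} used only Lemma \ref{lem.cap} and lower bounds on the optimal throughput. Parts (a) and (b) supply the latter.
\end{proof}

\section{Numerical Examples}\label{sec.num}
The figures below are evaluations of our bounds under Assumption \ref{as.belief}; no simulation is involved.

For $K=3$ we have $L^*=(b+\sqrt{b^2+4b})/2$. The second case simulated in \cite{BS} has $a=0.1$ and $b=0.4$. Its busy periods are short, and $b^{-1/2}$ is only about $1.6$. Keep its occupancy $q=0.2$, but slow the chain down to $a=10^{-5}$ and $b=4\cdot10^{-5}$. By Lemma \ref{lem.cap}, the myopic CR never senses more than $636$ sub-channels, whatever $N$ and $T$ are.

For the risk-limited policy take $T=10^5$, $n=15000$ and $N\geq n+3T$. At most three sub-channels are found busy per slot, so $u_n\leq0.2$ throughout. If $M<n$, then $\Pr(S_{M+1}\geq2)>1/2$, so $\mu_{M+1}>1$ and $\mu_M>0.8$. Lemma \ref{lem.drift} applies with $\bar u=0.2$, $g=1$, $\sigma=0.4$ and $\theta=0.8$. It gives $J_T^\circ\geq3230$, more than five times the myopic ceiling.

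More measurements remove the loss only slowly. In the regime of Theorem \ref{th.sharp} with $N\geq r/a$, the myopic policy earns asymptotically a fraction $x$ of the optimum when $r=\ln(1/b)/(x-1-\ln x)$. One half of the optimum thus takes $K\approx10.4\ln(1/b)$, and $90\%$ takes $K\approx373\ln(1/b)$.

\section{Conclusion}
For identical, nonnegatively correlated sub-channels that are busy at most half of the time, compression turns the myopic policy from an optimal rule into one that can lose a polynomial factor. In the CCS dynamic program with $K\geq3$ and a stationary start, the worst-case factor is of order $\min\{N,T\}^{1/\lceil K/2\rceil}$. The sorted structure found in \cite{BS} can be kept, since changing only the rule for the length of the prefix recovers a constant fraction of the optimum. On actual Markov sub-channels the worst-case loss is at least of the same order. We have not shown that it cannot be larger there.

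\end{document}
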